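\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\define}{\mathrel{\widehat{=}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Iv}{\mathrm{Iv}}

\title{A Short Proof of the Criterion for Semi-algebraic Invariants\\ of Polynomial Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Liu, Zhan and Zhao that characterizes, by finitely many Lie derivatives, the semi-algebraic invariants (SAIs) of a polynomial dynamical system (PDS) with semi-algebraic domain and initial set. We prove both directions, for sets that need be neither open nor closed, and for templates with real parameters. The proof consists of one local statement about signs and one supremum. Once Hilbert's basis theorem has supplied the number of derivatives that occur in the criterion, only local existence of solutions and one-variable calculus are needed.
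\end{abstract}

\section{Introduction}

A hybrid system alternates between discrete jumps and motion along differential equations. To prove it safe, one looks for a set of states that contains the initial states, avoids the unsafe ones, and cannot be left. The delicate part is to check that continuous motion does not leave the set, since the equations can rarely be solved.

\subsection{Motivation}

Liu, Zhan and Zhao \cite{LZZ} settled this problem for polynomial vector fields and semi-algebraic sets. Their Main Result says that invariance is equivalent to an explicit formula of real arithmetic. For rational data, invariance is therefore decidable, and an invariant matching a given template can be found whenever there is one. Decision procedures and proof rules rest on this criterion \cite{GS,PT20,PP}, so it is worth having a proof that can be checked in full on about one page.

\subsection{Related Work}

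Taly and Tiwari \cite{TT} gave an invariance rule with infinitely many tests on Lie derivatives. The finite criterion is reached in \cite{LZZ} through thirteen auxiliary statements. Invariance of an arbitrary set $A$ is first expressed through its \emph{inward set} $\mathrm{In}_\fb(A)$, the set of points whose trajectories lie in $A$ for all small positive times, and through a backward analogue. Both operators are shown to distribute over the unions and intersections that define a semi-algebraic set. They are computed for a single inequality from the power series of a solution, which requires solutions to be analytic. Rank and fixed point theorems then make the resulting infinite conditions finite.

The simplest conventional proof known to us is that of Ghorbal and Sogokon \cite{GS}. Following a suggestion of Jackson and Etessami, they shorten the first step by real induction, and they give a second characterization by Conley's exit sets. The other steps remain. They quote the analyticity theorem and control the Lie derivatives of all orders in \cite[\S3.1]{GS}, and they quote distributivity from \cite{LZZ} in \cite[\S3.3]{GS}.

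Platzer and Tan \cite{PT18,PT20} derive the criterion inside differential dynamic logic. They replace power series by a vectorial Darboux rule, obtained by adjoining auxiliary differential equations. They then develop a calculus of local progress from existence and uniqueness axioms, and finish with a real induction axiom. Panja and Platzer \cite{PP} build an exit-set version on that calculus. These papers also establish derivability in a proof system, which we do not address.

\subsection{Our Contribution}

We prove the Main Result of \cite{LZZ} from a single auxiliary statement, Theorem~\ref{thm:sign}. It says that the truth value of a formula \emph{at each single nearby time} can be read off from Lie derivatives at the present time. Compared with \cite{LZZ,GS}, three parts of the argument are removed.
\begin{enumerate}
\item \emph{Inward sets and their distributive laws.} The phrase ``for all small times'' does not in general commute with disjunction or negation, which is why those laws need proof. An equivalence at a single time passes through every connective.
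\item \emph{Analyticity, and the rank and fixed point theorems.} One application of the mean value theorem replaces all of them. We differentiate only once beyond the order that occurs in the criterion, and treat both directions of time together.
\item \emph{The characterization of invariance for arbitrary sets.} Since one nearby time is enough to evaluate the criterion, a point violating it is given directly by a supremum. The domain needs no separate treatment.
\end{enumerate}
Compared with \cite{PT18,PT20,PP}, we need no auxiliary equations, no uniqueness theorem and no calculus of local progress.

The individual devices are not ours. Reading identity (\ref{eq:N}) below as a linear differential equation along a trajectory goes back at least to Novikov and Yakovenko \cite{NY}, and Platzer and Tan \cite{PT18} already use it in place of analyticity. Our estimate for that equation is the textbook one from uniqueness proofs. A least upper bound argument also underlies both \cite{LZZ} and real induction. What we contribute is an arrangement in which these devices prove the whole theorem with no intermediate theory.

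\subsection{Paper Organization}

Sections~\ref{sec:prelim} and~\ref{sec:sai} fix the notation. Section~\ref{sec:fund} proves the local statement, and Section~\ref{sec:main} proves the criterion. Section~\ref{sec:case} applies the same proof to a system whose solutions are neither unique nor analytic, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Templates and Semi-algebraic Sets}

A \emph{template} is a polynomial $p\in\RR[\uu,\xx]$ in state variables $\xx=(x_1,\dots,x_n)$ and a finite, possibly empty, list of parameters $\uu$. A \emph{polynomial formula} is a finite Boolean combination of atoms $p>0$ and $p\ge 0$. Once real values are assigned to $\uu$, such a formula $F$ defines the \emph{semi-algebraic set} $\mathcal S(F)=\{\xx\in\RR^n\mid F(\xx)\}$.

\subsection{Solutions and Lie Derivatives}

Let $\fb=(f_1,\dots,f_n)$ with $f_i\in\RR[\xx]$. A \emph{solution} is a differentiable curve $\xx(t)$, defined on an open interval, with $\dot\xx=\fb(\xx)$. A time shift of a solution is a solution. We use the standard fact that every $\xx_0\in\RR^n$ equals $\xx(0)$ for some solution. By Peano's theorem, this holds for every continuous vector field \cite{Walter}.

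The \emph{Lie derivatives} of $p$ are $L_\fb^0p=p$ and $L_\fb^{i+1}p=\sum_j f_j\,\partial(L_\fb^ip)/\partial x_j$. By the chain rule, along any solution,
\begin{equation}\label{eq:chain}
\frac{\mathrm d^i}{\mathrm dt^i}\,p(\xx(t))=L_\fb^ip(\xx(t)).
\end{equation}

\subsection{Polynomial Ideals}

By Hilbert's basis theorem, every increasing sequence of ideals in a polynomial ring in finitely many variables over a field is eventually constant \cite[Ch.~2, \S5]{CLO}. Applied to the ideals $\langle L_\fb^0p,\dots,L_\fb^ip\rangle$, it gives an integer $N\ge0$ and polynomials $g_i\in\RR[\uu,\xx]$ with
\begin{equation}\label{eq:N}
L_\fb^{N+1}p=\sum_{i=0}^{N}g_i\,L_\fb^ip .
\end{equation}
For each $p$ we fix such an $N$ and call it $N_{p,\fb}$. The least one is taken in \cite{LZZ}, but any choice will do. Assigning values to $\uu$ commutes with $L_\fb$, so (\ref{eq:N}) holds with the same $N$ for all values of the parameters.

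\section{Semi-algebraic Invariant}\label{sec:sai}

A PDS is a triple $(\mathcal S(H),\fb,\Xi)$, where $\fb$ is a polynomial vector field, $\mathcal S(H)$ is a semi-algebraic domain, and $\Xi\subseteq\mathcal S(H)$ is a semi-algebraic set of initial states. We use the notion of invariant from \cite{LZZ}.

\begin{definition}[Continuous Invariant]\label{def:inv}
A semi-algebraic set $\mathcal S(P)$ is a \emph{continuous invariant}, or SAI, of $(\mathcal S(H),\fb,\Xi)$ if
\begin{enumerate}
\item $\Xi\subseteq\mathcal S(P)$; and
\item every solution that starts in $\mathcal S(P)$ at time $0$ and lies in $\mathcal S(H)$ throughout an interval $[0,T]$ also lies in $\mathcal S(P)$ throughout $[0,T]$.
\end{enumerate}
\end{definition}

\section{Fundamental Result}\label{sec:fund}

The criterion is built from the following formulas of \cite{LZZ}, in which $N=N_{p,\fb}$:
\begin{align*}
\varphi_0(p,\fb)&\define\bigwedge_{i=0}^{N}L_\fb^ip=0,\\
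\psi_+(p,\fb)&\define\bigvee_{i=0}^{N}\Big(\big(\textstyle\bigwedge_{j<i}L_\fb^jp=0\big)\wedge L_\fb^ip>0\Big),\\
\varphi_+(p,\fb)&\define\bigvee_{i=0}^{N}\Big(\big(\textstyle\bigwedge_{j<i}L_\fb^jp=0\big)\wedge(-1)^iL_\fb^ip>0\Big).
\end{align*}
Given a polynomial formula $F$, form $\varphi_F$ by replacing each atom $p>0$ with $\psi_+(p,\fb)$ and each atom $p\ge0$ with $\psi_+(p,\fb)\vee\varphi_0(p,\fb)$. Form $\varphi_F^{\Iv}$ in the same way, with $\varphi_+$ in place of $\psi_+$.

\begin{theorem}[Sign Theorem]\label{thm:sign}
Let $\fb$ be a polynomial vector field, $\xx(\cdot)$ a solution defined at time $s$, and $F$ a polynomial formula with fixed parameter values. Then for every sufficiently small $t>0$,
\[
F(\xx(s+t))\iff\varphi_F(\xx(s))
\qquad\text{and}\qquad
F(\xx(s-t))\iff\varphi_F^{\Iv}(\xx(s)).
\]
\end{theorem}

\begin{proof}
Boolean connectives preserve equivalences and $F$ has finitely many atoms, so we may assume that $F$ is $p>0$ or $p\ge0$. Put $N=N_{p,\fb}$ and $y(t)=p(\xx(s+t))$. By (\ref{eq:chain}), $y^{(i)}(0)=L_\fb^ip(\xx(s))$.

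Suppose that $y^{(k)}(0)\neq0$ for some $k\le N$, and take the least such $k$. Then $\varphi_0$ fails at $\xx(s)$, and Taylor's formula gives $y(t)=\big(y^{(k)}(0)/k!+o(1)\big)\,t^k$ as $t\to0$. So for small $t>0$, the number $y(t)$ has the sign of $y^{(k)}(0)$, and $y(-t)$ has the sign of $(-1)^ky^{(k)}(0)$. These are the signs tested by $\psi_+$ and $\varphi_+$.

Otherwise $y(0)=\dots=y^{(N)}(0)=0$. Then $\varphi_0$ holds at $\xx(s)$ while $\psi_+$ and $\varphi_+$ fail, so it suffices to show that $y$ vanishes near $0$. By continuity, choose $C\ge1$ and then $0<\epsilon<1/C$ with $\sum_i|g_i(\xx(s+t))|\le C$ for $|t|\le\epsilon$. Let
\[
M=\max\{\,|y^{(i)}(t)| : 0\le i\le N,\ |t|\le\epsilon\,\}.
\]
By (\ref{eq:chain}) and (\ref{eq:N}), each of $|y'|,\dots,|y^{(N+1)}|$ is at most $CM$ on $[-\epsilon,\epsilon]$. Since $y,\dots,y^{(N)}$ vanish at $0$, the mean value theorem gives $M\le\epsilon CM$. Hence $M=0$.
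\end{proof}

\section{Necessary and Sufficient Condition for SAI}\label{sec:main}

\subsection{Simple Case}

Consider $\dot x=1$ on the whole line. A solution leaves the set $x\le0$ at the point $0$, which is inside the set while its immediate future is outside. It also leaves the set $x<0$ at $0$, which is now outside the set while its immediate past is inside. The criterion says that points of these two kinds are the only obstacles to staying in a set.

\subsection{General Case}

When $P$ and $H$ are disjunctions of conjunctions of atoms, the following statement is the Main Result of \cite[\S6]{LZZ}, with the same four formulas $\varphi_H,\varphi_P,\varphi_H^{\Iv},\varphi_P^{\Iv}$.

\begin{theorem}[Main Result]\label{thm:main}
Let $(\mathcal S(H),\fb,\Xi)$ be a PDS and $P(\uu,\xx)$ a polynomial formula. For each real value of $\uu$, the set $\mathcal S(P)$ is a continuous invariant of this PDS if and only if
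\begin{equation}\label{eq:crit}
\forall\xx.\ \Big(\big(\Xi\to P\big)\ \wedge\ \big(P\wedge H\wedge\varphi_H\to\varphi_P\big)\ \wedge\ \big(\neg P\wedge H\wedge\varphi_H^{\Iv}\to\neg\varphi_P^{\Iv}\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
The first conjunct is condition 1 of Definition~\ref{def:inv}. Call an interval $[a,b]$ an \emph{escape} of a solution if, along that solution, $H$ holds throughout $[a,b]$, while $P$ holds at $a$ and fails at $b$. Condition 2 fails exactly when some solution has an escape. We must therefore show that an escape exists if and only if some point satisfies
\[
\text{(A)}\quad P\wedge H\wedge\varphi_H\wedge\neg\varphi_P
\qquad\text{or}\qquad
\text{(B)}\quad \neg P\wedge H\wedge\varphi_H^{\Iv}\wedge\varphi_P^{\Iv}.
\]

``$\Leftarrow$'' Take a solution passing through such a point at time $0$, and apply Theorem~\ref{thm:sign} to $H$ and $P$. In case (A), $H\wedge\neg P$ holds at $\xx(t)$ for all small $t>0$, so $[0,t]$ is an escape. In case (B), $H\wedge P$ holds at $\xx(-t)$ for all small $t>0$, so $[-t,0]$ is an escape.

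``$\Rightarrow$'' Let $[a,b]$ be an escape and put
\[
s=\sup\{\,t\in[a,b]\mid P(\xx(t))\,\}.
\]
Then $H$ holds at $\xx(s)$. If $P$ holds at $\xx(s)$, then $s<b$ and $H\wedge\neg P$ holds throughout $(s,b]$, so $\xx(s)$ satisfies (A) by Theorem~\ref{thm:sign}. If not, the supremum is not attained, and $H\wedge P$ holds at $\xx(s-t)$ for arbitrarily small $t>0$. So $\xx(s)$ satisfies (B) by Theorem~\ref{thm:sign}.
\end{proof}

When the domain is $\RR^n$, conditions (A) and (B) describe the exit sets of \cite{GS}, and they correspond to the egress formulas of \cite{PP}.

\subsection{Generating SAIs}

The algorithmic consequences follow as in \cite{LZZ}.

\begin{corollary}
Suppose that the PDS and the formula $P$ are given by polynomials with rational coefficients. Then one can compute a polynomial formula defining the set of all $\uu$ for which $\mathcal S(P)$ is an SAI. One can decide whether this set is nonempty and, if it is, compute a point of it with real algebraic coordinates. In particular, if there are no parameters, invariance is decidable.
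\end{corollary}

\begin{proof}
For each polynomial $p$ in $P$ or $H$, test $N=0,1,2,\dots$ until (\ref{eq:N}) is solvable in $\QQ[\uu,\xx]$. Each test is an ideal membership problem, decidable by Gr\"obner bases \cite[Ch.~2]{CLO}, and the search ends by Hilbert's basis theorem. This produces (\ref{eq:crit}). Quantifier elimination over the reals is effective, and so is finding a real algebraic point in a nonempty semi-algebraic set defined over $\QQ$ \cite{BPR}.
\end{proof}

\section{Case Study}\label{sec:case}

This section is not needed for Theorem~\ref{thm:main}. It confirms that the proof makes no hidden use of analyticity or uniqueness of solutions.

Let $\fb$ be merely continuous. Suppose that for each function $p$ occurring in $P$ or $H$ there is an $N$ such that $L_\fb^0p,\dots,L_\fb^Np$ are continuously differentiable and (\ref{eq:N}) holds with continuous $g_i$. Then solutions exist through every point, and (\ref{eq:chain}) holds for $i\le N+1$. Nothing else about $\fb$ or $p$ was used in proving Theorems~\ref{thm:sign} and~\ref{thm:main}. Both therefore hold under these assumptions, with Definition~\ref{def:inv} referring to all solutions.

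\begin{example}
Write $w=1+z^2$, and consider on the domain $\RR^3$ the system
\[
\dot x=v,\qquad \dot v=wx,\qquad \dot z=\sqrt{|z|}.
\]
For every $c$, the function $z(t)=\max(t-c,0)^2/4$ solves the last equation, so uniqueness and analyticity both fail. However,
\[
L_\fb x=v,\qquad L_\fb^2x=wx,\qquad L_\fb v=wx,\qquad L_\fb^2v=wv+\frac{2z\sqrt{|z|}}{w}\,L_\fb v,
\]
so $N=1$ serves for both $x$ and $v$. For $P\define x\ge0\wedge v\ge0$ we obtain
\begin{align*}
\varphi_P&\iff\big(x>0\vee(x=0\wedge v\ge0)\big)\wedge\big(v>0\vee(v=0\wedge x\ge0)\big),\\
\varphi_P^{\Iv}&\iff\big(x>0\vee(x=0\wedge v\le0)\big)\wedge\big(v>0\vee(v=0\wedge x\le0)\big).
\end{align*}
Thus $P$ implies $\varphi_P$, and $\varphi_P^{\Iv}$ implies $P$. Hence $\mathcal S(P)$ is a continuous invariant for every initial set that it contains.
\end{example}

\section{Conclusions}\label{sec:con}

We have proved the criterion of Liu, Zhan and Zhao for SAIs of a PDS, including domains and templates, from Taylor's formula, the mean value theorem and one supremum. Algebra enters the proof only through identity (\ref{eq:N}), which is already needed to state the criterion. The formula itself is unchanged, and so is the cost of deciding it. Since the argument needs so little analysis, a natural next step is to formalize it in a general-purpose proof assistant.

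\end{document}
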